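# Exact Bayes Optimality under Generative Prior Knowledge: Convexity, Hardness, and Conjugacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Epshteyn and DeJong (2006) train a classifier by maximizing the margin over hyperplanes that are Bayes-optimal for some plausible generative model. Because bilevel programs are NP-hard in general, they relax Bayes optimality and apply local search. We ask for which priors this was necessary, and give a complete answer for classes with a common covariance matrix. As the radius of the plausible region grows, the unrelaxed program passes through three phases. It is first equivalent to a single second-order cone program, then NP-hard, and finally an ordinary support vector machine. We characterize both transitions exactly. In the hard phase, the cone program needs the least enlargement of the radius that any polynomial-time algorithm can guarantee, unless P = NP. The hard phase is empty precisely when the plausible regions are level sets of conjugate priors. In every regular exponential family, we characterize these level sets by the convexity of the set of Bayes rules they produce.

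## 1. Introduction

When labeled examples are scarce, a classifier must rely on what is known beforehand. Such knowledge usually describes the classes, whereas a support vector machine (SVM) needs a constraint on the boundary between them. Epshteyn and DeJong (2006) connect the two through a game. One player chooses a mean for each class from an ellipsoid of plausible values, and the other responds with the Bayes-optimal hyperplane for those means. The first player tries to make this response separate the training data with a large margin.

The game is a bilevel program. Citing the hardness of general bilevel programming (Hansen, Jaumard, & Savard, 1992), its authors replace Bayes optimality with two bounds on error probabilities. They then alternate between two second-order cone programs (SOCPs) and obtain a local guarantee for the relaxed problem. This leaves the complexity of the game itself undetermined.

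In this work, we ask which priors allow the game to be solved exactly. We take the classes to share a covariance matrix, as in the original experiments. Let $\varphi$ be the Mahalanobis radius of the ellipsoids, and let $\kappa$ be the larger condition number of the two hyperprior matrices, relative to the class covariance. Every prior has two thresholds $\varphi_c\le\varphi_o$, which do not depend on the data:

| Radius | Unrelaxed bilevel program |
|---|---|
| $\varphi\le\varphi_c$ and $\varphi<\varphi_o$ | one SOCP, for every training set |
| $\varphi_c<\varphi<\varphi_o$ | NP-hard, even to decide feasibility |
| $\varphi\ge\varphi_o$ | the ordinary SVM |

Hardness holds for each individual prior, with the dimension growing through the addition of uninformative features. We show that $\varphi_c\ge\varphi_o/(2\kappa-1)$, so a sufficiently confident prior is always tractable. In the hard phase, the SOCP returns a hyperplane that is Bayes-optimal for means within radius $\sqrt\kappa\,\varphi$. Both constants are sharp.

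The positive results come from a geometric observation. The natural convex relaxation replaces each mean by a point above the graph of the log-partition function, and such a point represents no distribution. The classifier, however, depends only on the direction of the line through the two points. We can slide them along this line until they return to the graph. Tractability is decided by whether they land on plausible means.

In Section 2, we state the exact and relaxed programs. Section 3 collects known facts. Section 4 gives the cone program and determines when it is exact, and Section 5 proves the matching hardness results. Section 6 treats exponential families. We discuss related work in Section 7 and conclude in Section 8.

## 2. Exact vs. Relaxed Bayes Optimality

The training set $(x_j,y_j)\in\mathbb R^n\times\{-1,1\}$, $j=1,\dots,m$, is assumed to contain both labels. A hyperplane $(w,b)$ classifies $x$ by the sign of $w^Tx-b$.

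Classes 1 and 2 carry the labels $-1$ and $1$ and are equally likely. Class $i$ has an elliptical density proportional to $g(\|x-\mu_i\|^2)$, with $g$ strictly decreasing. A general common covariance $\Sigma$ reduces to this case by a linear change of coordinates. That change turns the objective into $\|\Sigma^{-1/2}w\|$, which affects none of our arguments.

A *prior* consists of centers $t_1\ne t_2$ and positive definite hyperprior matrices $\Omega_1,\Omega_2$. At radius $\varphi>0$, the *plausible* means form the ellipsoids

$$E_i=\{\mu:q_i(\mu)\le0\},\qquad q_i(\mu)=(\mu-t_i)^T\Omega_i^{-1}(\mu-t_i)-\varphi^2 .$$

The bilevel program of Epshteyn and DeJong is

$$
\begin{aligned}
\min_{\mu_1,\mu_2,w,b}\ &\|w\|\\
\text{s.t. }\ &y_j(w^Tx_j-b)\ge1\ \ (j=1,\dots,m),\qquad \mu_1\in E_1,\quad\mu_2\in E_2,\\
&(w,b)\text{ minimizes }\Pr\nolimits_{\mu_1}(w^TX\ge b)+\Pr\nolimits_{\mu_2}(w^TX\le b).
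\end{aligned}\tag{2.1}
$$

Their relaxation replaces the last line by

$$(-1)^i(w^T\mu_i-b)\ge\beta\|w\|,\qquad i=1,2,\tag{2.2}$$

for a constant $\beta>0$.

For distinct means, the last line of (2.1) says that the hyperplane is their perpendicular bisector. The set of such bisectors can be nonconvex. Take

$$t_1=(0,0),\quad t_2=(2,0),\quad\Omega_1=\operatorname{diag}(1,4),\quad\Omega_2=I/4,\quad\varphi=1.$$

Pairing $\mu_1=(0,\pm2)$ with $\mu_2=t_2$ gives $w=(2,\mp2)$ and $b=0$. The average of these two hyperplanes is the vertical axis. It bisects no plausible pair, because the mirror image of $E_2$ in that axis misses $E_1$. Our results show that, for this prior, the bisectors form a convex cone when $\varphi\le4/15$ and a nonconvex one when $4/15<\varphi<4/3$.

## 3. Preliminaries

Write $\hat\mu=(\mu,\|\mu\|^2/2)$ for the lift of $\mu$ to the paraboloid, and let $\operatorname{cone}S=\{sp:s\ge0,\ p\in S\}$.

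**Proposition 3.1.** *If $\mu_1\ne\mu_2$, the minimizers in the last line of (2.1) are $(w,b)=s(\hat\mu_2-\hat\mu_1)$ with $s>0$. If $\mu_1=\mu_2$, every $(w,b)$ with $w\neq0$ is a minimizer.*

*Proof.* For $w=0$ the objective is at least 1. Otherwise normalize $\|w\|=1$ and put $\Delta=w^T(\mu_2-\mu_1)$. Under class $i$, the variable $Z=w^T(X-\mu_i)$ has an even density that is strictly decreasing in $|z|$ and does not depend on $w$ or $i$.

If $\Delta\le0$, the objective is at least 1, with equality when $\Delta=0$. If $\Delta>0$, it equals

$$1-\Pr(b-w^T\mu_2<Z<b-w^T\mu_1).$$

This is smallest exactly when the interval is centered at zero and its length $\Delta$ is as large as possible. ∎

Let $\varphi_o$ be the least radius at which $E_1$ and $E_2$ meet. Define

$$C(\varphi)=\operatorname{cone}(\hat E_2-\hat E_1)\ \text{ for }\varphi<\varphi_o,\qquad C(\varphi)=\mathbb R^{n+1}\ \text{ for }\varphi\ge\varphi_o .$$

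Then (2.1) is the SVM with the added constraint $(w,b)\in C(\varphi)$. In particular, the prior has no effect once $\varphi\ge\varphi_o$. For $\varphi<\varphi_o$ the cone is closed, since it is generated by a compact set that avoids the origin.

Put $\omega_i=\lambda_{\max}(\Omega_i)$ and $N_i=\Omega_i^{-1}-I/\omega_i$. The matrix $N_i$ is positive semidefinite and singular. The function

$$G_i(\mu,a)=q_i(\mu)+(2a-\|\mu\|^2)/\omega_i$$

has quadratic part $\mu^TN_i\mu$, so it is convex. The next fact is familiar from the trust-region subproblem (see Ho-Nguyen & Kılınç-Karzan, 2017).

**Proposition 3.2.** *The convex hull of $\hat E_i$ is $Q_i=\{(\mu,a):\|\mu\|^2\le2a,\ G_i(\mu,a)\le0\}$.*

*Proof.* The set $Q_i$ is convex, contains $\hat E_i$, and projects onto $E_i$. Its fiber over $\mu$ runs from $\hat\mu$ up to height $(\|\mu\|^2-\omega_iq_i(\mu))/2$.

Take a unit vector $z\in\ker N_i$. Then $\omega_iq_i(\mu+\tau z)=(\tau-\alpha)(\tau-\alpha')$ with $\alpha\le0\le\alpha'$. The chord joining the lifts of $\mu+\alpha z$ and $\mu+\alpha'z$ passes over $\mu$ at height $(\|\mu\|^2-\alpha\alpha')/2$, which is the top of the fiber. Thus both ends of every fiber lie in the hull. ∎

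Consequently, $\operatorname{conv}C(\varphi)=\operatorname{cone}(Q_2-Q_1)$ for $\varphi<\varphi_o$.

## 4. Bilevel Programming via a Single Cone Program

For $\varphi<\varphi_o$, our algorithm performs two steps, once each.

**Step 1.** Solve the following SOCP in $w,b,s,z_i,r_i$, where $i=1,2$:

$$
\begin{aligned}
\min\ &\|w\|\\
\text{s.t. }\ &y_j(w^Tx_j-b)\ge1\ \ (j=1,\dots,m),\\
&w=s(t_2-t_1)+z_2-z_1,\\
&b=\tfrac s2(\|t_2\|^2-\|t_1\|^2)+t_2^Tz_2-t_1^Tz_1+\tfrac12(r_2-r_1),\\
&\|z_i\|^2\le sr_i,\qquad\|N_i^{1/2}z_i\|^2\le s(s\varphi^2-r_i/\omega_i),\qquad0\le r_i\le s\varphi^2\omega_i .
\end{aligned}\tag{4.1}
$$

The quadratic constraints are rotated second-order cones. The value $s=0$ forces $(w,b)=0$, which is infeasible. For $s>0$, the last three lines say that $(w,b)=s(p_2-p_1)$, where

$$p_i=\Big(t_i+\frac{z_i}s,\ \ \frac{\|t_i\|^2}2+\frac{t_i^Tz_i}s+\frac{r_i}{2s}\Big)\in Q_i .$$

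Thus (4.1) is the SVM over $\operatorname{conv}C(\varphi)$.

**Step 2.** Intersect the line $p(\tau)=p_1+\tau(p_2-p_1)$ with the paraboloid. The line is not vertical, because $E_1\cap E_2=\emptyset$. Along it, $\|\mu\|^2-2a$ is a strictly convex quadratic with roots $\tau_1\le0$ and $\tau_2\ge1$. Return $(w,b)$ and the means defined by $\hat\mu_i=p(\tau_i)$.

The hyperplane is Bayes-optimal for the returned means. If these means are plausible, the output is therefore a global optimum of (2.1). We will show that this is governed by the condition

$$(v-u)^TN_i(v-u)\le q_i(v)\qquad\text{for }i=1,2\text{ and all }u\in E_i,\ v\in E_{3-i}.\tag{4.2}$$

For fixed $u\in E_i$, equality in (4.2) defines a sphere in $v$ that encloses $E_i$. The condition says that the other ellipsoid enters none of these spheres.

**Theorem 4.1.** *For $\varphi<\varphi_o$, the following are equivalent:*

1. *Condition (4.2) holds.*
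2. *Step 2 returns plausible means for all $p_1\in Q_1$ and $p_2\in Q_2$.*
3. *The cone $C(\varphi)$ is convex.*

*When they hold, (2.1) and (4.1) have the same feasible hyperplanes for every training set.*

*Proof.* For $u\in E_1$, define

$$F_u(\mu,a)=G_1(\mu,a)-(\mu-u)^TN_1(\mu-u).$$

This function is affine in $(\mu,a)$, and it is tangent to $G_1$ at every point over $u$. On the paraboloid,

$$F_u(\hat v)=q_1(v)-(v-u)^TN_1(v-u)=q_1(u)+\nabla q_1(u)^T(v-u)+\|v-u\|^2/\omega_1.\tag{4.3}$$

Let $\delta(u)=\min_{v\in E_2}F_u(\hat v)$. By Proposition 3.2, this is also the minimum of $F_u$ on $Q_2$. The function $\delta$ is continuous and concave, and the case $i=1$ of (4.2) says that $\delta\ge0$ on $E_1$.

Let $u_0$ be the point of $E_1$ nearest to $E_2$. Then $q_1(u_0)=0$, and $\nabla q_1(u_0)^T(v-u_0)>0$ for all $v\in E_2$. Hence $\delta(u_0)>0$. There are two possibilities:

* If (4.2) holds for $i=1$, concavity gives $\delta>0$ throughout the interior of $E_1$.
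* If it fails for $i=1$, then $\delta$ takes both signs in the interior of $E_1$, so it has a zero there.

*(1 ⇒ 2).* By symmetry, it suffices to show that $\mu_1\in E_1$. Put $\psi(\tau)=G_1(p(\tau))$, and suppose that $\psi(\tau_1)=q_1(\mu_1)>0$. Since $\psi(0)\le0$, the function $\psi$ has a least zero $\sigma$ in $(\tau_1,0]$, and $\psi'(\sigma)\le0$.

Write $p(\sigma)=(u,a)$. Because $\tau_1<\sigma<\tau_2$, we have $2a>\|u\|^2$. Therefore $q_1(u)<G_1(u,a)=0$, so $u$ is interior to $E_1$. Tangency gives $F_u(p(\tau))=\psi'(\sigma)(\tau-\sigma)$. Setting $\tau=1$ yields $F_u(p_2)\le0$, which contradicts $F_u(p_2)\ge\delta(u)>0$.

*(2 ⇒ 3).* We have $p_2-p_1=(\hat\mu_2-\hat\mu_1)/(\tau_2-\tau_1)\in C(\varphi)$. So $C(\varphi)$ contains its convex hull.

*(3 ⇒ 1).* Suppose that (4.2) fails, say for $i=1$. Choose $u$ in the interior of $E_1$ with $\delta(u)=0$. By the strict convexity in (4.3), exactly one $v\in E_2$ satisfies $F_u(\hat v)=0$. For this point,

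$$(v-u)^TN_1(v-u)=q_1(v)>0.\tag{4.4}$$

Let $p$ be the top of the fiber of $Q_1$ over $u$. It lies strictly above the paraboloid, and $F_u(p)=G_1(p)=0$.

If $C(\varphi)$ were convex, we could write $\hat v-p=s(\hat\mu_2-\hat\mu_1)$ with $s>0$ and $\mu_i\in E_i$. Since $F_u$ is affine, this gives $F_u(\hat\mu_1)=F_u(\hat\mu_2)$. But

$$F_u(\hat\mu_1)\le q_1(\mu_1)\le0\le F_u(\hat\mu_2),$$

so equality holds throughout. It follows that $\mu_2=v$ and $N_1\mu_1=N_1u$.

Multiplying $v-u=s(v-\mu_1)$ by $N_1$ now gives $N_1(v-u)=sN_1(v-u)$. By (4.4), $s=1$. Then $p=\hat\mu_1$ lies on the paraboloid, a contradiction. ∎

Since the theorem concerns the cone itself, it also allows the hinge loss, or any other convex objective, to be minimized over $C(\varphi)$.

We now locate the threshold. Let $\kappa=\max_i\lambda_{\max}(\Omega_i)/\lambda_{\min}(\Omega_i)$.

**Theorem 4.2.** *The radii satisfying (4.2) form an interval $(0,\varphi_c]$, where*

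$$\frac{\varphi_o}{2\kappa-1}\le\varphi_c\le\varphi_o .$$

*The constant $2\kappa-1$ is best possible. Moreover, $\varphi_c=\varphi_o$ if and only if both $\Omega_i$ are multiples of the identity.*

*Proof.* Decreasing $\varphi$ shrinks the ellipsoids and increases $q_i$, so it preserves (4.2). By continuity, the condition also passes to limits of radii. It fails for $\varphi>\varphi_o$, as we see by taking $u=v$ interior to both ellipsoids.

For $u\in E_i$, put $\rho=\|\Omega_i^{-1/2}(v-t_i)\|$. Since $N_i\preceq(1-1/\kappa)\Omega_i^{-1}$, the left side of (4.2) is at most $(1-1/\kappa)(\rho+\varphi)^2$. The right side is $\rho^2-\varphi^2$, and

$$(1-1/\kappa)(\rho+\varphi)^2\le\rho^2-\varphi^2\iff\rho\ge(2\kappa-1)\varphi.\tag{4.5}$$

If $(2\kappa-1)\varphi<\varphi_o$, the ellipsoids of radius $(2\kappa-1)\varphi$ are disjoint, so (4.5) holds for all $v\in E_{3-i}$. This proves the lower bound, and it gives $\varphi_c=\varphi_o$ when $\kappa=1$.

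Conversely, suppose that (4.2) holds at $\varphi_o$, and take $v\in E_1\cap E_2$. Then $N_i(v-u)=0$ for every $u\in E_i$, so $N_1=N_2=0$.

For sharpness, consider the planar prior

$$t_1=(0,0),\quad t_2=(D,0),\quad\Omega_1=\operatorname{diag}(1,\kappa),\quad\Omega_2=\varepsilon^2I.\tag{4.6}$$

Here $\varphi_o=D/(1+\varepsilon)$, and the case $i=2$ of (4.2) holds up to this radius. For $i=1$ we have $\rho\ge D-\varepsilon\varphi$. All the estimates above are equalities at $u=(-\varphi,0)$ and $v=(D-\varepsilon\varphi,0)$. Thus $\varphi_c=D/(2\kappa-1+\varepsilon)$, and we let $\varepsilon\to0$. ∎

## 5. Hardness beyond the Threshold

Nonconvexity alone does not rule out another efficient algorithm. To study the complexity of an individual prior, we let its dimension grow by appending $k$ *uninformative features*:

$$t_i\mapsto(t_i,0),\qquad\Omega_i\mapsto\Omega_i\oplus\omega_iI_k .$$

The new features have prior mean zero in both classes and the largest uncertainty already present. The operation sends $N_i$ to $N_i\oplus0$ and $q_i(\mu)$ to $q_i(\mu)+\|\zeta\|^2/\omega_i$, where $\zeta$ collects the new coordinates. It therefore preserves $\kappa$, $\varphi_c$ and $\varphi_o$. Let $C_k(\varphi)$ be the resulting cone.

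Fix a prior and radii $\varphi\le\varphi'$ with $\varphi<\varphi_o$. The problem $\mathrm{Gap}(\varphi,\varphi')$ takes as input $k$ and a rational training set in $\mathbb R^{n+k}$. It asks us to distinguish the case where (2.1) is feasible at radius $\varphi$ from the case where it is infeasible even at radius $\varphi'$.

**Theorem 5.1.** *For every prior and every such pair of radii:*

1. *If $\operatorname{conv}C_k(\varphi)\subseteq C_k(\varphi')$ for all $k\ge0$, feasibility of (4.1) decides $\mathrm{Gap}(\varphi,\varphi')$. Any optimal hyperplane of (4.1) is feasible for (2.1) at radius $\varphi'$, with objective at most the optimum at radius $\varphi$.*
2. *Otherwise, $\mathrm{Gap}(\varphi,\varphi')$ is strongly NP-hard.*

Write a hyperplane in $\mathbb R^{n+k}$ as $(h,\xi)$, where $h=(w,b)\in\mathbb R^{n+1}$ and $\xi\in\mathbb R^k$ holds the new weights. The proof rests on the following reduction.

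**Lemma 5.2.** *Fix closed cones $K\subseteq K'\subseteq\mathbb R^{n+1}\times[0,\infty)$, not necessarily convex. Suppose that $(h_0,r)\in K$ and $(h_0,0)\notin K'$, where $h_0=(w_0,b_0)$ and $w_0\ne0$. Given $k$ and a rational training set in $\mathbb R^{n+k}$, it is strongly NP-hard to distinguish the following cases:*

* *Some $(h,\xi)$ with $(h,\|\xi\|)\in K$ satisfies all the margin constraints.*
* *No $(h,\xi)$ with $(h,\|\xi\|)\in K'$ does.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.1.* Part 1 holds because (4.1) optimizes over $\operatorname{conv}C_k(\varphi)$.

In part 2 we necessarily have $\varphi'<\varphi_o$. After absorbing finitely many new features into the prior, we may assume that the inclusion fails for $k=0$. Let $K$ and $K'$ be the parts of $C_1(\varphi)$ and $C_1(\varphi')$ on which the new weight is nonnegative.

Suppose that the bisector of two plausible means gives zero weight to some new features. The means then agree on those features. Setting these coordinates to zero in both means preserves plausibility and leaves $\hat\mu_2-\hat\mu_1$ unchanged. Together with orthogonal invariance in the new coordinates, this gives, for $k\ge1$,

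$$C_k(\varphi)=\{(h,\xi):(h,\|\xi\|)\in K\},\qquad C_0(\varphi)=\{h:(h,0)\in K\}.$$

The same identities hold for $\varphi'$ and $K'$.

Choose $p_i=(u_i,a_i)\in Q_i$, at radius $\varphi$, such that $h_0=p_2-p_1\notin C_0(\varphi')$. Then $(h_0,0)\notin K'$ and $w_0=u_2-u_1\neq0$. Put $\zeta_i=\sqrt{2a_i-\|u_i\|^2}$. The means $(u_i,\zeta_i)$ are plausible at radius $\varphi$, since

$$q_i(u_i)+\zeta_i^2/\omega_i=G_i(p_i)\le0 .$$

Their lifts have heights $a_i$, so $(h_0,|\zeta_2-\zeta_1|)\in K$. Lemma 5.2 now applies. ∎

Taking $\varphi'=\varphi$ and using Theorem 4.1 completes the table in Section 1.

**Corollary 5.3.** *For every prior and every $\varphi\in(\varphi_c,\varphi_o)$, deciding feasibility of (2.1) with appended uninformative features is strongly NP-hard.*

Theorem 5.1 says that the cone program needs the least possible enlargement of the radius for each prior. The worst case over priors can be computed.

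**Corollary 5.4.** *Case 1 of Theorem 5.1 always holds for $\varphi'=\sqrt\kappa\,\varphi$. For every $1\le\gamma<\sqrt\kappa$, there is a prior with condition number $\kappa$ for which $\mathrm{Gap}(1,\gamma)$ is strongly NP-hard.*

*Proof.* For any $k$, the ball with center $t_i$ and Euclidean radius $\varphi\sqrt{\omega_i}$ lies between the ellipsoids of radii $\varphi$ and $\sqrt\kappa\,\varphi$. If the two balls meet, $C_k(\sqrt\kappa\,\varphi)$ is the whole space. Otherwise, Theorem 4.1 for the hyperpriors $\omega_iI$ shows that their bisectors form a convex cone. This cone lies between $C_k(\varphi)$ and $C_k(\sqrt\kappa\,\varphi)$.

For the second claim, use (4.6) with $D=\sqrt\kappa$ and $\gamma(1+\varepsilon)<\sqrt\kappa$. Averaging the bisectors of $(0,\pm\sqrt\kappa)$ and $t_2$ puts the vertical axis in $\operatorname{conv}C(1)$. It is not in $C(\gamma)$. Indeed, at that radius the first coordinate of $\mu_1$ has absolute value at most $\gamma$, while that of $\mu_2$ is at least $\sqrt\kappa-\varepsilon\gamma>\gamma$. ∎

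The same lemma shows that relaxing Bayes optimality can make the problem harder.

**Corollary 5.5.** *If $\varphi\sqrt{\omega_i}>\beta$ for $i=1,2$, deciding feasibility of the relaxation (2.2) with appended uninformative features is strongly NP-hard. In particular, if $\Omega_1=\Omega_2=I$ and $\beta<\varphi<\|t_2-t_1\|/2$, the relaxation is NP-hard while the exact program is one SOCP.*

*Proof.* Maximizing over $\mu_i$ in (2.2) gives the constraints

$$(-1)^i(w^Tt_i-b)+\varphi\sqrt{w^T\Omega_iw+\omega_ir^2}\ \ge\ \beta\sqrt{\|w\|^2+r^2},\qquad r=\|\xi\| .$$

They define a closed cone $K=K'$. Fix $w_0\ne0$, and take $b_0$ large enough to violate the constraint for $i=2$ at $r=0$. Both constraints hold for large $r$, so Lemma 5.2 applies. The last assertion follows from Theorems 4.1 and 4.2. ∎

This corollary concerns the relaxation as a general method. The parameter values in the original experiments do not satisfy its hypothesis.

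## 6. Exponential Families and Conjugate Priors

The hard phase is empty exactly when the plausible regions are balls. For a Gaussian mean, balls are the level sets of the standard conjugate prior. We now show that the connection with conjugacy is general.

Consider a regular minimal exponential family with densities $\exp(\theta^Tx-A(\theta))$, where $x$ is the sufficient statistic. Its parameter set $\Theta\subseteq\mathbb R^n$ is open and convex, and $A$ is smooth and strictly convex. Standard conjugate priors have densities proportional to $\exp(\nu(t^T\theta-A(\theta)))$ with $\nu>0$ (Diaconis & Ylvisaker, 1979). A *conjugate region* is a nonempty compact set of the form

$$\{\theta\in\Theta:A(\theta)\le t^T\theta+c\}.$$

Compact likelihood-ratio confidence regions are of this form too.

Write $\hat\theta=(\theta,A(\theta))$, and fix the log prior odds $\lambda$ of class 2. The posterior log odds are $w^Tx-b$ with $(w,b)=\hat\theta_2-\hat\theta_1-(0,\lambda)$. We take this rule, up to scale, as the second player's response. Plausible regions $S_1,S_2$ then generate the cone

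$$C_\lambda(S_1,S_2)=\operatorname{cone}\big(\hat S_2-\hat S_1-(0,\lambda)\big).$$

**Theorem 6.1.**

1. *If $S_1$ and $S_2$ are disjoint conjugate regions, $C_\lambda(S_1,S_2)$ is convex for every $\lambda$.*
2. *Conversely, let $S\subset\Theta$ be compact and convex with nonempty interior. If $C_0(S,\{\theta\})$ is convex for every $\theta\in\Theta\setminus S$, then $S$ is a conjugate region.*

A single point $\theta$ is a conjugate region, with $t=\nabla A(\theta)$. The two parts therefore give an exact characterization.

*Proof.* *Part 1.* Let $S_i$ have parameters $t_i,c_i$, and put

$$Q_i=\{(\theta,a):\theta\in\Theta,\ A(\theta)\le a\le t_i^T\theta+c_i\}.$$

This set is compact and convex, contains $\hat S_i$, and projects onto $S_i$. It suffices to show that $d=p_2-p_1-(0,\lambda)$ belongs to $C_\lambda(S_1,S_2)$ for all $p_i=(u_i,a_i)\in Q_i$. Note that $u_1\neq u_2$.

From $p_i$, move along a direction $\pm d$ in which the linear function $a-t_i^T\theta$ does not increase. The upper constraint of $Q_i$ stays satisfied. By compactness there is a last point of $Q_i$ on this ray, and the lower constraint must be tight there. This point is thus a lift $\hat\theta_i=p_i+\sigma_id$ with $\theta_i\in S_i$, and

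$$\hat\theta_2-\hat\theta_1-(0,\lambda)=(1+\sigma_2-\sigma_1)\,d .$$

The segments $[u_1,\theta_1]\subseteq S_1$ and $[u_2,\theta_2]\subseteq S_2$ are disjoint and lie on one line. Hence $\theta_2-\theta_1$ is a positive multiple of $u_2-u_1$, so $1+\sigma_2-\sigma_1>0$.

*Part 2.* Let $Q=\operatorname{conv}\hat S$. We first show that $[\hat\theta,\hat\theta']$ misses $Q$ whenever $\theta,\theta'\in\Theta\setminus S$. If $p$ were a common point, convexity of the cone would give $\hat\theta-p=s(\hat\theta-\hat u)$ with $s>0$ and $u\in S$. Then $\hat\theta,\hat\theta',\hat u$ would be three distinct collinear points on the graph of a strictly convex function, which is impossible.

Passing to limits, $[\hat u,\hat u']$ misses the interior of $Q$ for all $u,u'\in\partial S$.

Write $Q=\{(\theta,a):\theta\in S,\ A(\theta)\le a\le\ell(\theta)\}$. The function $\ell$ is concave, hence continuous in the interior of $S$. Let a line through the interior of $S$ meet $S$ in $[u,u']$. The open segment from $\hat u$ to $\hat u'$ lies in $Q$, projects into the interior of $S$, and is strictly above the graph of $A$. Since it avoids the interior of $Q$, it lies on the graph of $\ell$.

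Thus $\ell$ is affine along every line in the interior of $S$, so there it equals some $t^T\theta+c$. On each such line, the strictly convex function $A(\theta)-t^T\theta-c$ vanishes at $u$ and $u'$. It is therefore nonpositive exactly on $[u,u']$. These lines cover $\Theta$, which proves the claim. ∎

In part 1, the proof shows that the game is the SVM with the convex constraints

$$(w,b)=(z_2-z_1,\ r_2-r_1-s\lambda),\qquad sA(z_i/s)\le r_i\le t_i^Tz_i+c_is,\qquad s>0 .$$

This covers, for example, Bernoulli, Poisson and multinomial naive Bayes models of text.

## 7. Related Work

The program (2.1) and its relaxation are due to Epshteyn and DeJong (2006). We know of no earlier global algorithm or specific hardness result for either. The relaxation is a best-case, or optimistic, robust program. Such programs are usually treated by local alternating methods (Bi & Zhang, 2004; Norton, Takeda, & Mafusalov, 2017). In the worst-case model of Takeda, Mitsugi, and Kanamori (2013), convexity is lost when two uncertainty sets overlap. Our transition occurs while the sets are still disjoint.

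The closest algorithms concern large-margin estimation of generative models. Li and Jiang (2006) apply a semidefinite relaxation to constrained Gaussian means, and Chang, Luo, Deng, and Chi (2008) give a convex relaxation that includes variances. Guo, Wilkinson, and Schuurmans (2005) relax the normalization equations of a Bayesian network to inequalities, and identify network structures for which this is exact. Peharz, Tschiatschek, and Pernkopf (2013) add a likelihood term to that approach. Our constraint $a\ge A(\theta)$ is the same subnormalization device. The recovery step is different: their renormalization moves the missing mass into other factors of the network, whereas we hold the class proportions fixed and keep each class in a prescribed region.

Lifting to a paraboloid is classical for Voronoi diagrams (Edelsbrunner & Seidel, 1986), and Boissonnat, Nielsen, and Nock (2010) develop its Bregman version. The eigenvalue shift defining $N_i$ comes from trust-region theory. Ho-Nguyen and Kılınç-Karzan (2017) prove that the shifted relaxation is exact under a condition on the side constraints. Our side constraints are arbitrary data, and (4.2) involves only the prior. Polyak (2001) showed that smooth regular maps send small balls to convex sets, which suggests convexity at small radii but does not locate the transition.

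Agarwal and Daumé (2010) interpret conjugate priors through Bregman geometry and apply this view to hybrid generative and discriminative models. Diaconis and Ylvisaker (1979) characterize conjugacy by linearity of posterior expectations. Theorem 6.1 instead characterizes the level sets by a property of the induced classifiers. Finally, our reduction starts from the known inapproximability of norm maximization over polytopes (Brieden, 2002; see also Bellare & Rogaway, 1995).

## 8. Conclusions and Future Work

For classes with a common covariance, we have determined which priors allow exact Bayes optimality to be imposed on an SVM. One cone program suffices whenever the plausible Bayes rules form a convex cone. Every failure of convexity becomes NP-hardness once uninformative features are added. Conjugate regions are exactly the convex bodies that preserve convexity against every disjoint conjugate region.

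We have not settled the game for linear classifiers with two different class covariances. The general problem inherits our hardness, but the second player no longer responds with a bisector, so the threshold needs a different argument. The case of three or more classes is also open, because a single line no longer passes through all the lifted means.

## Appendix A. Proof of Lemma 5.2

We use the hardness of Label Cover (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998; see Feige, 1998, for regular instances). An instance is a bipartite graph on $U\cup V$ without isolated vertices, in which all vertices of $V$ have the same degree, together with a map $\pi_{uv}:[L]\to[L]$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$, there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta^2$ fraction of the edges.

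We first derive the known hardness of norm maximization in the form we need.

**Proposition A.1.** *Fix a rational $\vartheta\in(0,1)$. Given a bounded rational polytope $P=\{\xi\in\mathbb R^k:a_j^T\xi\le1\text{ for all }j\}$, it is strongly NP-hard to distinguish $\max_P\|\xi\|\ge1$ from $\max_P\|\xi\|\le\vartheta$.*

*Proof.* Put $\eta=\vartheta/4$ and $\varepsilon=\eta/L$. By taking disjoint copies of the instance, assume that $|V|=d^2$ for an integer $d$. For all vertices, labels and edges $uv$, impose

$$X_{ua}\ge-\varepsilon,\qquad\sum_aX_{ua}\le1,\qquad-\varepsilon\le Y_{vc}\le\varepsilon+\sum_{a:\,\pi_{uv}(a)=c}X_{ua}.$$

Let $P$ consist of the corresponding vectors $\xi=(\eta X/(3|U|),\ Y/d)$. It is bounded, and the origin satisfies every inequality strictly, so $P$ has the required form. All numerators and denominators are polynomially bounded. Since $\sum_a|X_{ua}|\le1+2L\varepsilon\le3$, the first block of $\xi$ has norm at most $\eta$.

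The indicator vectors of a fully satisfying labeling give $\|Y\|=d$, and hence $\|\xi\|\ge1$.

In the other case, take any feasible $X,Y$. Set $X'=X^+/(1+\eta)$ and $Y'=(Y-\varepsilon)^+/(1+\eta)$, where $^+$ denotes the coordinatewise positive part. Then

$$\sum_aX'_{ua}\le1,\qquad Y'_{vc}\le\sum_{a:\,\pi_{uv}(a)=c}X'_{ua},\qquad\text{and so}\qquad\sum_cY'_{vc}\le1.$$

Label the vertices independently with these probabilities, assigning any leftover mass arbitrarily. The edge $uv$ is satisfied with probability at least $\sum_c(Y'_{vc})^2$. Averaging over edges gives $\|Y'\|\le\eta d$. Therefore

$$\|Y\|\le(1+\eta)\eta d+\varepsilon\sqrt L\,d\le3\eta d,$$

and $\|\xi\|\le4\eta=\vartheta$. ∎

*Proof of Lemma 5.2.* We construct training points that hold $h$ near the ray through $h_0$ and confine $\xi$ to a multiple of $P$. The choices made before $P$ is introduced depend only on $K'$, $h_0$ and $r$, so they are constants of the reduction.

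Since $K'$ is closed, there is an $\varepsilon\in(0,\|w_0\|)$ such that

$$(h,\rho)\notin K'\quad\text{whenever }\|h-h_0\|\le\varepsilon\text{ and }0\le\rho\le\varepsilon.\tag{A.1}$$

Choose rational linear forms $l_1,\dots,l_{n+1}$ in $h$ with the following properties:

* Each is positive at $h_0$ and has a nonzero coefficient on $b$.
* Any $h$ on which all of them are positive has a positive multiple within $\varepsilon$ of $h_0$.

Such forms are obtained by slightly perturbing the facets of a narrow simplicial cone around $h_0$. Also choose a rational form $l_0$ with a nonzero coefficient on $b$ and with $l_0(h_0)>r$. Let $M>0$ be its maximum on the $\varepsilon$-ball around $h_0$, and fix a positive rational $\vartheta<\min(1,\varepsilon/M)$.

Given a polytope $P$ from Proposition A.1, consider the system

$$l_i(h)>0\quad(i=1,\dots,n+1),\qquad l_0(h)-a_j^T\xi>0\quad\text{for all }j.\tag{A.2}$$

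Each inequality has the form $c^T(w,\xi)-c_0b>0$ with $c_0\ne0$. It says that the point $c/c_0$ with label $\operatorname{sign}c_0$ is classified strictly correctly. These points are the training set, and their numerators and denominators are polynomially bounded.

Both labels occur. If every label were $y$, then $h=(0,-y)$ would make $l_1,\dots,l_{n+1}$ positive, although no multiple of it is within $\varepsilon$ of $h_0$.

Suppose that $\max_P\|\xi\|\ge1$. Since $0\in P$, the polytope contains a unit vector $\xi_0$. The hyperplane $(h_0,r\xi_0)$ satisfies (A.2), and $(h_0,r)\in K$. A sufficiently large multiple of this hyperplane satisfies all the margin constraints.

Suppose instead that $\max_P\|\xi\|\le\vartheta$, and let $(h,\xi)$ satisfy the margin constraints. It then satisfies (A.2), so we can rescale it to have $\|h-h_0\|\le\varepsilon$. Now $a_j^T\xi<M$ for all $j$, which gives $\xi/M\in P$ and $\|\xi\|\le M\vartheta\le\varepsilon$. By (A.1), $(h,\|\xi\|)\notin K'$. Since $K'$ is a cone, the same was true before rescaling. ∎

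## References

Agarwal, A., & Daumé III, H. (2010). A geometric view of conjugate priors. *Machine Learning, 81*.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*.

Bellare, M., & Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Mathematical Programming, 69*.

Bi, J., & Zhang, T. (2004). Support vector classification with input data uncertainty. In *NIPS*.

Boissonnat, J.-D., Nielsen, F., & Nock, R. (2010). Bregman Voronoi diagrams. *Discrete & Computational Geometry, 44*.

Brieden, A. (2002). Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry, 28*.

Chang, T.-H., Luo, Z.-Q., Deng, L., & Chi, C.-Y. (2008). A convex optimization method for joint mean and variance parameter estimation of large-margin CDHMM. In *ICASSP*.

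Diaconis, P., & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics, 7*.

Edelsbrunner, H., & Seidel, R. (1986). Voronoi diagrams and arrangements. *Discrete & Computational Geometry, 1*.

Epshteyn, A., & DeJong, G. (2006). Generative prior knowledge for discriminative classification. *Journal of Artificial Intelligence Research, 27*, 25–53. arXiv:1109.6033.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*.

Guo, Y., Wilkinson, D., & Schuurmans, D. (2005). Maximum margin Bayesian networks. In *UAI*. arXiv:1207.1382.

Hansen, P., Jaumard, B., & Savard, G. (1992). New branch-and-bound rules for linear bilevel programming. *SIAM Journal on Scientific and Statistical Computing, 13*.

Ho-Nguyen, N., & Kılınç-Karzan, F. (2017). A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM Journal on Optimization, 27*. arXiv:1603.03366.

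Li, X., & Jiang, H. (2006). Solving large margin estimation of HMMs via semidefinite programming. In *Interspeech*.

Norton, M., Takeda, A., & Mafusalov, A. (2017). Optimistic robust optimization with applications to machine learning. arXiv:1711.07511.

Peharz, R., Tschiatschek, S., & Pernkopf, F. (2013). The most generative maximum margin Bayesian networks. In *ICML*.

Polyak, B. T. (2001). Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis, 9*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*.

Takeda, A., Mitsugi, H., & Kanamori, T. (2013). A unified classification model based on robust optimization. *Neural Computation, 25*.
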